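# Rates and Limits of Approximate Bilevel Programming for Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franceschi et al. (2018) replaced the inner problem of a bilevel program by $T$ steps of an optimization algorithm, and gave conditions under which the global minimizers of the resulting problem approach the set of exact solutions. We show how far this theorem can be improved on their model example, ridge regression over a learned linear feature map. We use rational data, at most three training examples per episode, and an inner condition number of at most two. The inner algorithm is gradient descent or Nesterov's method, with the standard step size and a fixed rational or standard momentum factor. First, we construct problems with $O(n)$ hyperparameters and episodes on which the approximate minimizers need $\Omega(2^n)$ inner steps to settle within a constant distance of the exact ones. The corresponding asymptotic rate is the worst possible, up to the constant in the exponent. Second, when the momentum is positive, the weight that the minimizers give to a feature can have the cluster points of any computable sequence in $[0,1]$. Thus it can converge to a noncomputable number, and it is undecidable whether it converges to $0$ or to $1$.

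## 1. Introduction

Hyperparameter optimization and meta-learning both select a configuration according to the validation error of the models trained with it. Training is rarely carried out exactly. In place of the exact outer objective $f$ one minimizes a function $f_T$, obtained by stopping the training algorithm after $T$ steps. It is then natural to ask how the selected configuration depends on $T$.

The basic answer is the convergence theorem of Franceschi et al. (2018, Theorem 3.2). It assumes compactness, continuity conditions, and uniform convergence of the iterates to a unique inner minimizer. It concludes that $\inf f_T\to\inf f$ and that every cluster point of a sequence of minimizers of $f_T$ minimizes $f$. The theorem gives no rate and does not say which cluster points occur. Its authors illustrate it with standard and accelerated gradient descent on strongly convex objectives, and with ridge regression over a linear feature map (their Remark 3.3 and Example 3.4). In that setting one might expect much stronger conclusions.

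Later work supports this expectation for quantities other than the minimizers. For contractive dynamics the hypergradients converge linearly (Grazzi et al., 2020), and logarithmically many inner steps per outer step suffice to find approximate stationary points (Ji et al., 2021). The error in the derivatives can grow at first, but this effect is transient (Scieur et al., 2022; Mehmood et al., 2026). Liu et al. (2020) extended the qualitative theory to inner problems with several solutions. On the negative side, Bolte et al. (2024) showed that polynomial bilevel programs represent all semialgebraic functions and are $\Sigma_2^p$-hard. Their constructions use inner problems that are not strongly convex, and they concern the exact problem, which remains decidable.

Our main contribution is a description of the possible limits when the inner algorithm is Nesterov's method with positive momentum. The weight given to a feature by the minimizers of $f_T$ can have the same cluster points as any computable sequence in $[0,1]$, however the minimizers are chosen. The numbers that arise as limits, independently of that choice, are exactly the limits of such sequences. So even with rational data and a well-conditioned quadratic inner problem, no algorithm can determine what is learned as $T\to\infty$.

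Our second contribution is the worst-case rate at which the minimizers approach $\operatorname{argmin} f$, with or without momentum. The asymptotic number of inner steps per digit of accuracy is exponential in the number of hyperparameters and episodes. To our knowledge, neither phenomenon was known for unrolled bilevel problems.

*Table 1. Behavior as $T\to\infty$ in the setting of Sec. 2. Here $S$ is the number of hyperparameters plus the number of episodes.*

| Quantity | Known | This paper |
|---|---|---|
| Optimal value | Converges linearly | |
| Distance of the minimizers to $\operatorname{argmin} f$ | Tends to zero | $2^{\Theta(S)}$ steps per digit in the worst case |
| Cluster points of a feature weight, with momentum | Come from $\operatorname{argmin} f$ | Those of any computable sequence in $[0,1]$ |

Both constructions rest on a simulation theorem, given in Sec. 4. It shows that few-shot episodes can perform arithmetic that is exact although the inner solver is not, and can use the solver's error as an input.

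Several ideas come from elsewhere. Encoding polynomial systems by elementary constraints goes back to Mnëv (1988), and was applied to network training by Abrahamsen et al. (2021). Repeated powering is the classical source of large Łojasiewicz exponents (see Kollár, 1999). Richardson (1968) used the zeros of the sine to encode integers, and the oscillations of Nesterov's method were analyzed by O'Donoghue and Candès (2015). Results in a similar spirit include nonconvergent central paths (Bolte and Pauwels, 2022) and a computability-theoretic description of zero-temperature limits in lattice models (Gayral et al., 2023).

## 2. A Model Bilevel Problem

### 2.1 Meta-Learning a Linear Feature Map

An *instance* consists of $N$ episodes. Episode $j$ has training inputs in $\mathbb R^d$, which form the rows of a matrix $X_j$, a vector $y_j$ of training labels, and one validation example $(v_j,y_j')$. The hyperparameter is a matrix $H\in\mathbb R^{d\times d}$. The inner and outer objectives are

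$$
L_H(w)=\sum_{j=1}^N\big(\|y_j-X_jHw^j\|^2+\|w^j\|^2\big),\qquad
E(w,H)=\sum_{j=1}^N\big(v_j^\top Hw^j-y_j'\big)^2 .
$$

We assume throughout that:

- (i) $H$ ranges over the spectral norm ball $\Lambda=\{H:\|H\|_2\le1\}$;
- (ii) the data are rational, each $X_j$ has at most three rows, and $\|X_j\|_2\le1$.

The Hessian of $L_H$ then has its spectrum in $[2,4]$. We write $w_H$ for the inner minimizer and put $f(H)=E(w_H,H)$.

### 2.2 Inner Dynamics

Starting from $w_{-1}=w_0=0$, we iterate

$$
\bar w_t=w_t+\beta(w_t-w_{t-1}),\qquad w_{t+1}=\bar w_t-\tfrac14\nabla L_H(\bar w_t), \tag{1}
$$

and put $f_T(H)=E(w_T,H)$. On the momentum factor we assume that:

- (iii) $\beta\in[0,1)$ is fixed and $\gamma^2$ is rational, where $\gamma=(1-\beta)/(1+\beta)$.

This covers gradient descent ($\beta=0$) and Nesterov's method with any rational momentum. It also covers the standard momentum for condition number two, for which $\gamma^2=1/2$.

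The error of (1) is described by the polynomials

$$
r_{-1}=r_0=1,\qquad r_{t+1}(s)=\frac{1-s}{2}\big((1+\beta)r_t(s)-\beta r_{t-1}(s)\big). \tag{2}
$$

Indeed, $w_H^j-w_T^j=r_T(H^\top X_j^\top X_jH)\,w_H^j$. For a function $r$ on $[0,1]$, define

$$
p(s)=\frac{1-r(s)}{1+s},\qquad
F_r(H)=\sum_{j=1}^N\Big(v_j^\top GX_j^\top\,p(X_jGX_j^\top)\,y_j-y_j'\Big)^2,\qquad G=HH^\top . \tag{3}
$$

Then $f_T=F_{r_T}$, and $f=F_r$ for $r=0$. We call $r\in C^1[0,1]$ *admissible* if $r(1)=0$ and $|r|,|r'|\le 1/50$.

**Lemma 2.1.** *There is an absolute constant $C$ such that $|r_T|+|r_T'|\le C(3/4)^T$ on $[0,1]$. In particular, $r_T$ is admissible for all $T\ge T_0$, where $T_0$ is an absolute constant.*

**Proof.** See Appendix A.

The iterates therefore converge uniformly on $\Lambda$, and $E$ is Lipschitz on a bounded set containing them. So the convergence theorem applies to every instance.

We follow the minimizers through the quantity

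$$
b(H)=(HH^\top)_{11}\in[0,1],
$$

the weight that the representation gives to the first feature. It is invariant under the rotations $H\mapsto HO$, which preserve $f$ and $f_T$. It is also visible at test time: on a new episode with the single training example $(e_1,1)$, the prediction at $e_1$ is $b/(1+b)+O((3/4)^T)$.

## 3. Rates and Limits of the Approximate Solutions

In this section we state our results on the minimizers of $f_T$, under Assumptions (i)–(iii). All minimizers are global minimizers over $\Lambda$, and distances are measured in the Frobenius norm.

**Theorem 3.1 (Slow convergence).** *For every $n\ge2$ there are two instances, each with $d^2+N=O(n)$ and with data entries of $O(\log n)$ bits, that have the following properties.*

*(a) In the first instance, $f$ has a unique minimizer up to rotation. For every $T\ge T_0$, every $H_T\in\operatorname{argmin} f_T$ satisfies*

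$$
\operatorname{dist}(H_T,\operatorname{argmin} f)\ge\exp(-C_\beta T/2^n),
$$

*where $C_\beta$ depends only on $\beta$.*

*(b) In the second instance, let $r$ be any admissible polynomial of degree at most $T$ with $r(-1)=1$. Then some minimizer of $F_r$ is at distance at least $6^{-(T+1)/2^n}$ from $\operatorname{argmin} f$.*

**Proof.** See Appendix B.

In (a), the distance is at least $1/2$ for all $T$ between $T_0$ and a constant multiple of $2^n$. By the end of that range, the inner problems have been solved to doubly exponential accuracy.

Part (b) shows that retuning the inner algorithm does not restore a good bound. Any $T$-step gradient method that starts at zero and uses data-independent coefficients has an error polynomial of degree at most $T$ with $r(-1)=1$. Part (b) applies whenever this polynomial is admissible. The requirement $r(1)=0$ holds, for instance, if the last step is a gradient step of size $1/4$.

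**Theorem 3.2 (Upper bound).** *For every instance there is a constant $C$ such that, for all $T$ and all $H_T\in\operatorname{argmin} f_T$,*

$$
\operatorname{dist}(H_T,\operatorname{argmin} f)\le C\,(3/4)^{T/\alpha},\qquad \alpha=33^{\,2d^2+3N}.
$$

**Proof.** See Appendix B.

Among instances with $d^2+N\le S$, the worst-case asymptotic number of inner steps per digit of accuracy is therefore $2^{\Theta(S)}$.

Theorem 3.2 controls the distance to the set of exact solutions. The next result shows that, with momentum, the motion along that set can be very general.

**Theorem 3.3 (Cluster points).** *Let $\beta>0$.*

*(a) From any program computing a sequence $(a_j)$ of rationals in $[0,1]$, one can compute an instance with the following property. For every choice of $H_T\in\operatorname{argmin} f_T$, the sequences $(b(H_T))_T$ and $(a_j)_j$ have the same cluster points.*

*(b) Conversely, for every instance there is a choice of $H_T\in\operatorname{argmin} f_T$ such that $(b(H_T))_T$ has the same cluster points as a computable sequence of rationals in $[0,1]$.*

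**Proof.** See Appendix B.

We say that an instance *has limit $a$* if $b(H_T)\to a$ for every choice of minimizers.

**Corollary 3.4 (Undecidability).** *Let $\beta>0$.*

*(a) The limits of instances are exactly the limits of computable sequences of rationals in $[0,1]$.*

*(b) No algorithm, given an instance that has limit $0$ or limit $1$, decides which is the case.*

*(c) No algorithm, given such an instance, finds a $T^*$ such that $b(H_T)$ is within $1/3$ of the limit for all $T\ge T^*$ and all minimizers $H_T$.*

**Proof.** See Appendix B.

**Example 3.5.** Let $a_j$ be the sum of $2^{-i}$ over those $1\le i\le j$ for which the $i$-th Turing machine halts within $j$ steps. The limit of $(a_j)$ is not computable (Specker, 1949). Hence there is one finite set of episodes for which the learned weight converges to a noncomputable number. If instead $(a_j)$ enumerates the rationals in $[0,1]$, then the learned weights are dense in $[0,1]$. In that case no choice of minimizers converges, so the passage to subsequences in the convergence theorem cannot be avoided.

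**Remark 3.6.** Strong convexity of the inner problem does not prevent these phenomena, but conditions on the outer problem can. If $f$ grows quadratically away from its minimizers, the proof of Theorem 3.2 gives $\alpha=2$. If $f$ has a unique minimizer up to rotation, then $b(H_T)$ converges to the value of $b$ at that minimizer.

## 4. Computing with Hyper-Representations

We now describe the tool behind both constructions. For an admissible $r$, put $R(s)=s\,r(s)$, and apply $R$ to vectors coordinatewise. Given $k\le d$, write $x(H)\in[0,1]^k$ for the first $k$ diagonal entries of $HH^\top$. Thus $x_1(H)=b(H)$.

A *straight-line program* starts from its inputs and the constant $1$. Each step forms a product or a rational linear combination of two earlier values.

**Theorem 4.1 (Simulation).** *Let $P$ be a polynomial map on $\mathbb R^{2k}$, given by a straight-line program with $L$ steps. One can compute an instance with $d=k+O(\sqrt{k+L})$ and $N=O(d^2)$ for which the following holds. There is a constant $C$ such that, for every admissible $r$ and every $x\in[0,1]^k$,*

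$$
C^{-1}\|P(x,R(x))\|^2\;\le\min_{H\in\Lambda,\;x(H)=x}F_r(H)\;\le\; C\,\|P(x,R(x))\|^2 .
$$

*Moreover, if $F_r(H)=0$, then $HH^\top$ is determined by $r$ and $x(H)$.*

**Proof.** See Appendix A.

Neither the instance nor $C$ depends on $r$. One set of episodes therefore serves for all $T\ge T_0$ and for the exact problem.

The main point is to multiply exactly without knowing the function $p$ in (3). Two episodes impose the relations

$$
p(s)=p(\tfrac12)(1+\varepsilon z'),\qquad z\,p(s)=p(\tfrac12)(z+\varepsilon z''),
$$

where $s,z,z',z''$ are stored in entries of $HH^\top$. Eliminating $p(s)$ gives $z''=zz'$, whatever $p$ is. By using off-diagonal entries, we can store a number of values proportional to $d^2$.

It is convenient to allow inequalities as well. A *system* has variables $x$ in a box with rational endpoints, the first of which ranges over $[0,1]$. It has finitely many conditions, each a polynomial equation or weak inequality with rational coefficients. The conditions may involve the variables and values $R(a(x))$, where $a$ is a rational affine map from the box to $[0,1]$. Let $V_r(x)$ be the largest amount by which a condition is violated at $x$.

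**Corollary 4.2.** *From any system one can compute an instance for which there is a constant $C$ such that, for every admissible $r$:*

*(a) for each $x$ in the box there is $H\in\Lambda$ with $b(H)=x_1$ and $F_r(H)\le C\,V_r(x)^2$;*

*(b) for each $H\in\Lambda$ there is $x$ in the box with $x_1=b(H)$ and $V_r(x)^2\le C\,F_r(H)$.*

**Proof.** See Appendix A.

Theorem 3.1 comes from the equation $x_1^{2^n}=R(x_2)^2$. For Theorem 3.3, we use the fact that momentum makes $r_T$ oscillate. Locally, its zeros are close to an arithmetic progression, and so they can represent integers. The decay of its amplitude identifies the scale $1/T$ of the progression. The outer problem can then search for roots of a Diophantine equation in a range that grows with $T$.

## 5. Conclusions

For ridge regression over a learned linear feature map, the convergence theorem for approximate bilevel programming leaves little room for improvement without assumptions on the outer problem. Its minimizers converge at a worst-case rate that is exponentially slow in the size of the instance. With Nesterov's momentum, the limit of a learned weight can be any limit of a computable sequence in $[0,1]$.

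Like the theorem they address, these results concern global minimizers. The instances are deliberately degenerate, and we make no claim about typical data or about the points reached by hypergradient descent. Theorem 3.3 uses the specific form of (1), and we have not proved an analogue for the heavy-ball method.

## References

Abrahamsen, M., Kleist, L., and Miltzow, T. (2021). Training neural networks is ∃ℝ-complete. *NeurIPS*.

Bolte, J., Le, Q.-T., Pauwels, E., and Vaiter, S. (2024). Geometric and computational hardness of bilevel programming. arXiv:2407.12372.

Bolte, J. and Pauwels, E. (2022). Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195.

Franceschi, L., Frasconi, P., Salzo, S., Grazzi, R., and Pontil, M. (2018). Bilevel programming for hyperparameter optimization and meta-learning. *ICML*. arXiv:1806.04910.

Gayral, L., Sablik, M., and Taati, S. (2023). Characterisation of the set of ground states of uniformly chaotic finite-range lattice models. arXiv preprint.

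Grazzi, R., Franceschi, L., Pontil, M., and Salzo, S. (2020). On the iteration complexity of hypergradient computation. *ICML*.

Ji, K., Yang, J., and Liang, Y. (2021). Bilevel optimization: Convergence analysis and enhanced design. *ICML*.

Kollár, J. (1999). An effective Łojasiewicz inequality for real polynomials. *Periodica Mathematica Hungarica*, 38.

Kurdyka, K. and Spodzieja, S. (2014). Separation of real algebraic sets and the Łojasiewicz exponent. *Proceedings of the AMS*, 142. The inequality used here is restated as (KS₂) in arXiv:1412.5088.

Liu, R., Mu, P., Yuan, X., Zeng, S., and Zhang, J. (2020). A generic first-order algorithmic framework for bi-level programming beyond lower-level singleton. *ICML*.

Matiyasevich, Y. (1993). *Hilbert's Tenth Problem*. MIT Press.

Mehmood, S., Knoll, F., and Ochs, P. (2026). Understanding the curse of unrolling. arXiv:2602.19733.

Mnëv, N. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics*, 1346.

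O'Donoghue, B. and Candès, E. (2015). Adaptive restart for accelerated gradient schemes. *Foundations of Computational Mathematics*, 15.

Richardson, D. (1968). Some undecidable problems involving elementary functions of a real variable. *Journal of Symbolic Logic*, 33.

Rogers, H. (1967). *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Scieur, D., Bertrand, Q., Gidel, G., and Pedregosa, F. (2022). The curse of unrolling: Rate of differentiating through optimization. *NeurIPS*.

Specker, E. (1949). Nicht konstruktiv beweisbare Sätze der Analysis. *Journal of Symbolic Logic*, 14.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

## A. Proofs of the Results in Secs. 2 and 4

*Proof of Lemma 2.1.* Put $z=(1-s)/2\in[0,1/2]$ and let $\beta\in[0,1]$. The characteristic polynomial of (2) is $\lambda^2-z(1+\beta)\lambda+\beta z$. Nonreal roots have modulus $\sqrt{\beta z}\le2^{-1/2}$. Real roots are nonnegative. They are also at most $z$, since the polynomial is nonnegative at $z$ and increasing to the right of $z$.

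Thus the companion matrix has spectral radius at most $2^{-1/2}<3/4$. By compactness, its spectrum stays inside the circle of radius $3/4$, and its resolvent is uniformly bounded on that circle, for all $\beta\in[0,1]$ and all $s$ in a fixed complex neighborhood of $[0,1]$. Hence $|r_T|\le C(3/4)^T$ on that neighborhood, and Cauchy's estimate bounds $r_T'$. Finally, (2) gives $r_T(1)=0$ for $T\ge1$. ∎

*Proof of Theorem 4.1.* Put $\varphi(s)=s\,p(s)$. Admissibility gives, on $[0,1]$,

$$
\tfrac25\le p\le2,\qquad \tfrac35\le p(\tfrac12)\le\tfrac7{10},\qquad -2\le p'\le-\tfrac15,\qquad \varphi'\ge\tfrac15,\qquad\varphi(1)=\tfrac12. \tag{4}
$$

For symmetric matrices $A,A'$ with spectra in $[0,1]$, we have

$$
\|p(A)-p(A')\|_F\le2\|A-A'\|_F. \tag{5}
$$

To see this, take eigenpairs $(\lambda,u)$ of $A$ and $(\lambda',u')$ of $A'$. Then $u^\top(p(A)-p(A'))u'=(p(\lambda)-p(\lambda'))\,u^\top u'$ and $u^\top(A-A')u'=(\lambda-\lambda')\,u^\top u'$. Now sum the squares over two orthonormal eigenbases.

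**Registers.** We store the following values, called *registers*:

- $x_0=1$ and $x_1,\dots,x_k$;
- $q_\kappa=\varphi(x_\kappa)/p(\frac12)$ for $0\le\kappa\le k$;
- $h_\kappa=2\varphi(x_\kappa)$ for $1\le\kappa\le k$;
- the steps of a straight-line program that computes $R(x_\kappa)=x_\kappa-(1+x_\kappa)h_\kappa/2$ and then $P(x,R(x))$.

By (4), $q_0\ge1/2$, and $h_\kappa$ is determined by $q_0h_\kappa=q_\kappa$. The *relations* among the registers are these $k$ products together with the steps of the program. Each relation is either a product $zz'=z''$ or a homogeneous linear equation in at most three registers.

Since $x_\kappa,q_\kappa,h_\kappa\in[0,1]$, we can compute an integer $M\ge1$ that bounds the absolute values of all registers, for all $x$ and $r$. Choose $m=O(\sqrt{k+L})$ so that $m^2$ is at least the number of registers plus the number of products. Put $\varepsilon=1/(40mM)$.

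Let $\mathcal I=\{1,2,3\}\times\mathbb Z_m$. Any two of the $m^2$ triples $\{(1,a),(2,a'),(3,a+a')\}$ share at most one element. Assign a separate triple to each register and to each product. For a register $z$, fix two distinct elements $i_z,j_z$ of its triple.

The input space has dimension $d=k+1+9m$. Its standard basis consists of $e_1,\dots,e_k$, one further vector $e_0$, and the vectors $e_i^1,e_i^2,e_i^3$ for $i\in\mathcal I$.

**The intended matrix.** Given $x$ and $r$, put

$$
G_x=\operatorname{diag}(x_1,\dots,x_k,1)\oplus B\oplus B\oplus B,
$$

where $B$ is the symmetric matrix indexed by $\mathcal I$ with the following entries.

- Every diagonal entry is $1/2$.
- For each register $z$, $B_{i_zj_z}=\varepsilon z$.
- For each product $zz'=z''$ with triple $(i,j,l)$, $B_{il}=B_{jl}=\varepsilon z$, and $B_{ij}$ solves
$$p\big(\tfrac12+\tfrac{24}{25}B_{ij}\big)=p(\tfrac12)(1+\varepsilon z').$$
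- All other entries are zero.

By (4), the equation for $B_{ij}$ has a unique solution, and $|B_{ij}|\le4\varepsilon M$. The off-diagonal entries in a row of $B$ therefore have total absolute value at most $12m\varepsilon M<1/2$. Hence $0\preceq G_x\preceq I$, and $G_x^{1/2}\in\Lambda$.

**The episodes.** All training labels are $1$. All validation labels are $0$, except in item 1 below. We call the prediction minus the validation label the *residual* of an episode.

Write $[u;v]$ for the episode with the single training input $u$ and the validation input $v$. Its residual is $p(u^\top Gu)\,v^\top Gu$. By (4), this is within a constant factor of $v^\top Gu$.

In the following list, each effect is stated under the assumption that the residuals in the preceding items vanish.

1. Use training input $e_0$ and validation example $(e_0,1/2)$. The residual is $\varphi(G_{00})-1/2$, which forces $G_{00}=1$.

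2. Use $[e;e']$ for every pair of distinct basis vectors whose entry is zero by the block structure of $G_x$ or by the last rule for $B$. This forces these entries of $G$ to vanish.

3. Use $[(e_0+e_i^a)/2;\ e_0-2e_i^a]$ for all $i\in\mathcal I$ and $a=1,2,3$. This forces the diagonal entries of the three blocks to equal $1/2$.

4. Use $[(e_i^1+e_i^a)/2;\ e_j^1-e_j^a]$ for all $i\ne j$ and $a=2,3$. This forces the three blocks to equal one matrix $B$. From now on we read the register $z$ from $G$ as $B_{i_zj_z}/\varepsilon$.

5. A linear equation $\sum_{a=1}^3c_aB_{i_aj_a}=0$ is forced by
$$\Big[\tfrac12\textstyle\sum_ae_{i_a}^a;\ \sum_ac_ae_{j_a}^a\Big].$$
Use this for every linear relation, and for the equations $B_{il}=B_{jl}=B_{i_zj_z}$ of every product.

6. For $z=x_\kappa$, $0\le\kappa\le k$, use $[(e_\kappa+e_{i_z}^1)/2;\ \varepsilon e_\kappa-e_{j_z}^1]$. This forces the register $x_\kappa$ to equal $G_{\kappa\kappa}$.

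7. For $z=q_\kappa$, $0\le\kappa\le k$, use the training inputs $e_\kappa,e_{i_z}^1$ and the validation input $e_\kappa-e_{j_z}^1/\varepsilon$. Here $XGX^\top=\operatorname{diag}(x_\kappa,\frac12)$, so the residual is $\varphi(x_\kappa)-p(\frac12)q_\kappa$.

8. For a product $zz'=z''$ with triple $(i,j,l)$, put $u=(3e_i^1+4e_j^1)/5$ and $s=u^\top Gu$. Then
$$s=\tfrac12+\tfrac{24}{25}B_{ij},\qquad (4e_j^1-3e_i^1)^\top Gu=\tfrac7{10},\qquad (e_l^1)^\top Gu=\tfrac75\varepsilon z .$$
Use the two episodes in the table below. In both, $XGX^\top=\operatorname{diag}(s,\frac12,\frac12)$.

9. For each register $z$ that holds a component of $P$, use $[e_{i_z}^1;e_{j_z}^1]$. This forces $z=0$.

| Training inputs in item 8 | Validation input | Residual |
|---|---|---|
| $u,\ e^2_{i_{x_0}},\ e^3_{i_{z'}}$ | $\frac{10}7(4e_j^1-3e_i^1)-\frac1\varepsilon e^2_{j_{x_0}}-e^3_{j_{z'}}$ | $p(s)-p(\frac12)(1+\varepsilon z')$ |
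| $u,\ e^2_{i_z},\ e^3_{i_{z''}}$ | $\frac5{7\varepsilon}e_l^1-\frac1\varepsilon e^2_{j_z}-e^3_{j_{z''}}$ | $z\,p(s)-p(\frac12)(z+\varepsilon z'')$ |

There are $O(d^2)$ episodes, and their data are rational and independent of $r$. Each has either one training input of norm at most one, or at most three orthonormal training inputs. So Assumption (ii) holds.

**Upper bound.** At $H=G_x^{1/2}$, all residuals in items 1–8 vanish. Those in item 9 are $\varepsilon p(\frac12)$ times the components of $P(x,R(x))$. This proves the right-hand inequality.

**Lower bound.** Let $H\in\Lambda$, $x=x(H)$ and $\eta=F_r(H)^{1/2}$. Every residual is at most $\eta$ in absolute value. Since $0\preceq G\preceq I$, every register read from the first of the three blocks is at most $1/\varepsilon$ in absolute value. The constants implicit in $O(\eta)$ below depend only on the instance.

By (4), the equations forced in items 1–6 hold up to $O(\eta)$. In items 7 and 8, the matrix $XGX^\top$ is therefore within $O(\eta)$ of the stated diagonal matrix, with $s=u^\top Gu\in[0,1]$. By (5), the stated formulas for the residuals hold up to $O(\eta)$.

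Multiply the first residual in item 8 by $z$ and subtract the second. The result is $\varepsilon p(\frac12)(z''-zz')+O(\eta)$. Thus every relation holds up to $O(\eta)$.

By items 6 and 7, the registers $x_\kappa$ and $q_\kappa$ read from $G$ are within $O(\eta)$ of their intended values at $x$. So are the $h_\kappa$, because the intended value of $q_0$ is at least $1/2$. By induction along the program, the same holds for all registers. Item 9 now gives $\|P(x,R(x))\|=O(\eta)$, which is the left-hand inequality.

If $\eta=0$, all registers have their intended values. Since $p$ is injective, the first episode of item 8 determines the remaining entries of $B$. Hence $G=G_x$. ∎

*Proof of Corollary 4.2.* Rescale the variables to $[0,1]$. For each term $R(a(x))$, add a variable $s\in[0,1]$ and the equation $s=a(x)$, and replace the term by $R(s)$. Replace each inequality $P\ge0$ by $P=M'x'$, where $x'\in[0,1]$ is a new variable and $M'$ is a bound on $|P|$.

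Every point $x$ of the original box extends to a point at which the new equations are violated by at most $V_r(x)$. Conversely, suppose that the new equations are violated by at most $\eta$. Then $V_r(x)=O(\eta)$ uniformly in $r$, because $R$ is $1$-Lipschitz and polynomials are Lipschitz on bounded sets. Now apply Theorem 4.1. ∎

## B. Proofs of the Results in Sec. 3

### B.1 The Error Polynomials

Put $R_T(s)=s\,r_T(s)$. Let $s_0=\gamma^2$ if $\beta>0$, and $s_0=1/2$ if $\beta=0$. In both cases $s_0$ is a rational number in $(0,1)$. Put $\delta_T=R_T(s_0)$. For $\beta=0$ we have $\delta_T=4^{-T}/2$.

Suppose now that $\beta>0$, and put $\ell=(1-s_0)/2$. For $t\in[0,\ell]$, define $\theta=\theta(t)\in[\pi/4,\pi/3]$ by

$$
1-s_0-t=2(1-s_0)\cos^2\theta .
$$

The function $\theta$ is smooth, with $\theta'>0$ and $\theta(0)=\pi/4$. At $s=s_0+t$, the characteristic roots of (2) are $\rho(t)e^{\pm i\theta}$, where $\rho(t)=(1-\gamma)\cos\theta$. Matching the values $r_0=1$ and $r_1=(1-\gamma^2)\cos^2\theta$ gives

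$$
r_T(s_0+t)=\rho(t)^T\big(\cos T\theta+\gamma\cot\theta\,\sin T\theta\big).
$$

Equivalently,

$$
R_T(s_0+t)=c(t)\,\rho(t)^T\sin\Theta_T(t),\qquad \Theta_T=T\theta+\arctan(\gamma^{-1}\tan\theta), \tag{6}
$$

where $c(t)=(s_0+t)(1+\gamma^2\cot^2\theta)^{1/2}$ is smooth and positive.

**Lemma B.1.** *Let $\beta>0$. There is a positive integer $K$, depending only on $\beta$, such that for all $T\ge1$:*

*(a) $K^{-1}\rho(0)^T\le|\delta_T|\le K\rho(0)^T$, and $c(t)\rho(t)^T\ge\delta_T^2/K$ on $[0,\ell]$;*

*(b) $\pi T/K\le\Theta_T'\le\pi KT$ on $[0,\ell]$;*

*(c) every $g\in[0,\ell]$ with $|2R_T(s_0+g)-\delta_T|\le|\delta_T|/2$ lies in $[1/(KT),K/T]$.*

*Moreover, for large $T$ the equation $2R_T(s_0+g)=\delta_T$ has a solution $g\in[0,\ell]$.*

*Proof.* Since $0<\gamma<1$, the periodic sequence $\cos(T\pi/4)+\gamma\sin(T\pi/4)$ never vanishes. This gives the first claim in (a). The second follows from $\rho(t)\ge(1-\gamma)/2\ge\rho(0)^2$.

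Part (b) holds because $\theta'$ is bounded above and below by positive constants, and the second term of $\Theta_T$ has a bounded nonnegative derivative.

For (c), note that $(\log\rho)'\le-c_0<0$ on $[0,\ell]$. By (6) and (a),

$$
|R_T(s_0+t)|\le C|\delta_T|e^{-c_0Tt},\qquad |R_T'(s_0+t)|\le CT|\delta_T| .
$$

The hypothesis on $g$ implies that $R_T(s_0+g)$ is at distance at least $|\delta_T|/4$ from both $0$ and $\delta_T$. The first estimate then bounds $Tg$ from above, and the second bounds it from below.

Finally, by (b), $R_T(s_0+\cdot)$ has a zero in $[0,\ell]$ for large $T$. The last claim follows from the intermediate value theorem. ∎

### B.2 Rates

*Proof of Theorem 3.1.* For (a), apply Theorem 4.1 with $k=2$ and

$$
P=\big(x_1^{2^n}-R(x_2)^2,\ \ x_2-s_0\big).
$$

Repeated squaring gives a program with $n+O(1)$ steps, whose registers are bounded by an absolute constant. Thus $d^2+N=O(n)$ and $1/\varepsilon=O(\sqrt n)$, so the data entries have $O(\log n)$ bits.

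For every admissible $r$, the equation $P=0$ has exactly one solution in $[0,1]^2$. Hence $\min F_r=0$, and all minimizers have the same matrix $HH^\top$, so they differ only by rotations. The first row of each minimizer has norm

$$
\sqrt{x_1}=|R(s_0)|^{2^{-n}} .
$$

This is zero for the exact problem and equals $|\delta_T|^{2^{-n}}$ for $r=r_T$. By Sec. B.1, $|\delta_T|\ge e^{-C_\beta T}$, which proves (a).

For (b), omit the equation $x_2=s_0$. Every exact minimizer still has first row zero, while $F_r$ has a minimizer whose first row has norm $(\max_{[0,1]}|R|)^{2^{-n}}$. The polynomial $R$ has degree at most $T+1$, and $|R(-1)|=1$. By the extremal property of Chebyshev polynomials,

$$
|R(-1)|\le(3+\sqrt8)^{T+1}\max_{[0,1]}|R| .
$$

Therefore $\max_{[0,1]}|R|\ge6^{-(T+1)}$. ∎

The upper bound uses the following result of Kurdyka and Spodzieja (2014). If $\Psi$ is a real polynomial map on $\mathbb R^v$ of degree $e$ with a nonempty zero set, then for some $c>0$ and all $z\in\mathbb R^v$,

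$$
\|\Psi(z)\|\ge c\left(\frac{\operatorname{dist}(z,\Psi^{-1}(0))}{1+\|z\|^2}\right)^{e(6e-3)^{v-1}} . \tag{7}
$$

*Proof of Theorem 3.2.* Take as variables $H,Z\in\mathbb R^{d\times d}$ and, for each episode, a vector $u_j$ of the same length as $y_j$. There are $v\le2d^2+3N$ variables. Let $\Psi$ have the components

$$
H^\top H+Z^\top Z-I,\qquad (X_jHH^\top X_j^\top+I)u_j-y_j,\qquad \sum_j\big(v_j^\top HH^\top X_j^\top u_j-y_j'\big)^2-\min_\Lambda f .
$$

Its degree is at most $6$, and the projection of its zero set to the variable $H$ is $\operatorname{argmin} f$.

For $H\in\Lambda$, choose $Z$ and the $u_j$ so that the first two groups of components vanish. The resulting points form a bounded set, and at each of them $\|\Psi\|=f(H)-\min f$. Since $6\cdot33^{v-1}\le\alpha$, inequality (7) gives

$$
\operatorname{dist}(H,\operatorname{argmin} f)^\alpha\le C\,(f(H)-\min f)\qquad\text{for all }H\in\Lambda .
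$$

For $H_T\in\operatorname{argmin} f_T$, Lemma 2.1 and (3) give

$$
f(H_T)-\min f\le2\sup_\Lambda|f_T-f|\le C'(3/4)^T .
$$

Combining the two inequalities proves the theorem. ∎

### B.3 Limits

We use three classical results.

- *The Davis–Putnam–Robinson–Matiyasevich theorem* (Matiyasevich, 1993). From a program enumerating a set $\mathcal S\subset\mathbb Z^3$, one can compute a polynomial $Q_0\in\mathbb Z[n_1,\dots,n_q]$ whose set of integer roots projects onto $\mathcal S$ in the first three coordinates.
- *Kleene's recursion theorem* (Rogers, 1967). A program may be given access to its own code, and this transformation is effective.
- *Tarski's theorem* (Tarski, 1951). The first-order theory of the real field is decidable.

*Proof of Theorem 3.3(a).* Take $K$ from Lemma B.1 and put $D=(2K^4)!$. These integers depend only on the fixed $\beta$.

**Step 1: a Diophantine description of the sequence.** Given $\mathcal S$ and $Q_0$ as above, let $Q(n)$ be the product of the polynomials $Q_0(n+n')$ over all $n'\in\{0\}^3\times\{0,\dots,D-1\}^{q-3}$. The integer roots of $Q$ also project onto $\mathcal S$. In addition, every element of $\mathcal S\cap(D\mathbb Z)^3$ extends to a root of $Q$ in $(D\mathbb Z)^q$.

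Write $a_j=A_j/A_j'$, where $0\le A_j\le A_j'$, $A_j'>0$, and both integers are multiples of $D$. Consider the following program for enumerating a set $\mathcal S$. From its own code it computes $Q$, and it puts

$$
e=\max(1,\deg Q),\qquad \sigma=e+3,\qquad I_1=2D .
$$

Then, for $j=1,2,\dots$, it does the following.

1. It outputs $(I_j,A_j,A_j')$.
2. It searches for a root $n^{(j)}\in(D\mathbb Z)^q$ of $Q$ that begins with this triple.
3. It puts $W_j=\|n^{(j)}\|_\infty$, $\ T_j=W_j^{2\sigma}$ and $I_{j+1}=DT_j$.

By the recursion theorem, such a program can be computed from a program for $(a_j)$. Each search terminates, because the triple has already been output and so belongs to $\mathcal S$. Therefore

$$
\mathcal S=\{(I_j,A_j,A_j'):j\ge1\}.
$$

Since $W_j\ge I_j$, the sequence $(I_j)$ is increasing, $I_{j+1}/I_j\to\infty$, and $T_j\to\infty$.

**Step 2: the system.** The variables are $b,\omega\in[0,1]$ and $g,t_*,t_0,t_1,\dots,t_q\in[0,\ell]$, with $b$ first. Abbreviate $u=t_0-t_*$ and $\xi_i=t_i-t_*$ for $1\le i\le q$. Let $\widehat Q(u,\xi)$ be the polynomial $u^eQ(D\xi/u)$. The conditions are:

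- (C1) $2R(s_0+g)=R(s_0)$;
- (C2) $R(s_0+t)=0$ and $t^\sigma\le g^{\sigma-1}$ for each $t\in\{t_*,t_0,\dots,t_q\}$;
- (C3) $g\le K^2u$ and $u\le K^2g$;
- (C4) $4\widehat Q(u,\xi)^2\le u^{2e}$;
- (C5) $b\,\xi_3=\xi_2$ and $\omega\,\xi_1=u$;
- (C6) $\omega\,R(s_0)^4=0$.

Let the instance be the one given by Corollary 4.2. We write $V_T$ for the violation when $r=r_T$. All asymptotic notation below refers to $T\to\infty$ and is uniform in the variables and in $j$. Recall that $\delta_T$ is nonzero and exponentially small.

**Step 3: decoding an approximate solution.** Fix a constant $C_0$, and suppose that (C1)–(C3) hold up to $C_0\delta_T^4$. For large $T$, Lemma B.1(c) gives $1/(KT)\le g\le K/T$. It follows from (C3) and (C2) that

$$
\frac1{2K^3T}\le u\le\frac{2K^3}{T},\qquad t_*,t_0,\dots,t_q=O(T^{-1+1/\sigma}). \tag{8}
$$

By (C2), (6) and Lemma B.1(a), we have $\sin\Theta_T(t)=O(\delta_T^2)$ for each $t\in\{t_*,t_0,\dots,t_q\}$. Hence there are integers $k_0,\dots,k_q$ with

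$$
\Theta_T(t_i)-\Theta_T(t_*)=\pi k_i+O(\delta_T^2).
$$

By (8) and Lemma B.1(b), $k_i=O(T^{1/\sigma})$ and, for large $T$, $1\le k_0\le2K^4$. In particular $k_0$ divides $D$, so

$$
n=\frac D{k_0}(k_1,\dots,k_q)\in\mathbb Z^q,\qquad \|n\|=O(T^{1/\sigma}). \tag{9}
$$

Taylor's formula and (8) give

$$
\Theta_T(t_i)-\Theta_T(t_*)=T\theta'(0)(t_i-t_*)+O(T^{-1+2/\sigma}).
$$

Thus $T\theta'(0)(t_i-t_*)=\pi k_i+O(T^{-1+2/\sigma})$. Dividing by the case $i=0$ yields the first estimate below. The second follows because $\nabla Q=O(T^{(e-1)/\sigma})$ in the relevant range and $\sigma=e+3$:

$$
D\xi/u=n+O(T^{-1+3/\sigma})=n+o(1),\qquad Q(D\xi/u)=Q(n)+O(T^{-1/\sigma}). \tag{10}
$$

Suppose that (C4) and (C5) also hold up to $C_0\delta_T^4$. Dividing (C4) by $u^{2e}$ and using (8), we get $|Q(D\xi/u)|\le\frac12+o(1)$. As $Q(n)$ is an integer, (10) forces $Q(n)=0$ for large $T$. So $(n_1,n_2,n_3)=(I_i,A_i,A_i')$ for some $i$, which we call the *index* of the approximate solution. Multiplying (C5) by $D/u$, and using (10) and $A_i'\ge1$, we obtain

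$$
b=a_i+o(1),\qquad \omega I_i=D+o(1). \tag{11}
$$

**Step 4: encoding a root.** Let $j$ be large and $T\ge T_j$. We construct a point that satisfies (C1)–(C5) exactly.

By Lemma B.1, we can choose $g\in[1/(KT),K/T]$ satisfying (C1). Let $\zeta_0<\zeta_1<\cdots$ be the zeros of $R_T(s_0+\cdot)$ in $[0,\ell]$. They are the points where $\Theta_T$ takes successive values in $\pi\mathbb Z$. By Lemma B.1(b), $\zeta_0\le K/T$, and consecutive zeros differ by a number in $[1/(KT),K/T]$.

Write $W=W_j$, so that $W\le T^{1/(2\sigma)}$. Put

$$
t_*=\zeta_W,\qquad t_0=\zeta_{W+1},\qquad t_i=\zeta_{W+n_i^{(j)}/D}\quad(1\le i\le q).
$$

All subscripts lie between $0$ and $2W$. For large $T$ these zeros exist and are at most $3KT^{-1+1/(2\sigma)}$. Their $\sigma$-th powers are therefore $O(T^{-\sigma+1/2})$, which is smaller than $g^{\sigma-1}$. Thus (C2) holds. Condition (C3) holds because both $g$ and $u$ lie in $[1/(KT),K/T]$.

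In Step 3 we now have $k_0=1$ and $n=n^{(j)}$. So (10) gives $Q(D\xi/u)=o(1)$, and (C4) holds. To satisfy (C5), put $b=\xi_2/\xi_3$ and $\omega=u/\xi_1$. Both lie in $[0,1]$, since the zeros are increasing, $0\le A_j\le A_j'$, $A_j'>0$ and $I_j\ge D$.

By (11), $\omega\le2D/I_j$. Only (C6) is violated, so at this point

$$
V_T\le2D\,\delta_T^4/I_j. \tag{12}
$$

**Step 5: the minimizers.** Let $H_T\in\operatorname{argmin} f_T$ be arbitrary. Corollary 4.2(b) associates with it a point of the box with $b=b(H_T)$ and $V_T^2\le Cf_T(H_T)$. By Corollary 4.2(a) and (12), this point satisfies

$$
V_T\le C_1\delta_T^4/I_j\qquad\text{whenever $j$ is large and }T\ge T_j,
$$

with $C_1$ independent of $j$ and $T$. In particular, Step 3 applies with $C_0=C_1$. Let $i(T)$ be the index of the point. By (11),

$$
b(H_T)-a_{i(T)}\to0. \tag{13}
$$

The bound on the violation of (C6) gives $\omega\le C_1/I_j$. With (11), it follows that

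$$
I_{i(T)}\ge\frac{D\,I_j}{2C_1}>I_{j-1}
$$

for large $j$ and all $T\ge T_j$. Hence $i(T)\ge j$ for $T\ge T_j$, and so $i(T)\to\infty$.

At $T=T_j$, (9) gives $I_{i(T_j)}=O(T_j^{1/\sigma})$. For large $j$ this is smaller than $DT_j=I_{j+1}$. Therefore $i(T_j)=j$ for all large $j$.

By (13) and $i(T)\to\infty$, every cluster point of $(b(H_T))$ is a cluster point of $(a_j)$. By (13) and $i(T_j)=j$, every cluster point of $(a_j)$ is a cluster point of $(b(H_T))$. ∎

*Proof of Theorem 3.3(b).* By Assumption (iii), $\beta$ is algebraic. So $f_T$ is a polynomial in $H$ with real algebraic coefficients, which can be computed from $T$ and the instance. The set $\Lambda$ is compact and semialgebraic. Choose $H_T$ to minimize $b$ over $\operatorname{argmin} f_T$. By Tarski's theorem and bisection, we can compute a rational $a_T\in[0,1]$ with $|a_T-b(H_T)|\le1/T$. The two sequences have the same cluster points. ∎

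*Proof of Corollary 3.4.* A bounded sequence converges if and only if it has exactly one cluster point. So (a) follows from the two parts of Theorem 3.3.

For (b), take a Turing machine, and let $a_j$ be $1$ if it halts within $j$ steps and $0$ otherwise. Theorem 3.3(a) computes an instance that has limit $1$ if the machine halts and limit $0$ if it does not. An algorithm as in (b) would therefore solve the halting problem.

For (c), suppose that $T^*$ could be computed. By Tarski's theorem we could then decide whether some minimizer of $f_{T^*}$ has $b>1/2$. This would determine the limit, contradicting (b). ∎
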